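# Maximum likelihood versus least squares for non-separated interval censoring: the optimal interior rate at every distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study interval censoring, case 2, when the two observation times have a Lipschitz density that stays away from zero on the triangle $0\le u<v\le1$. Let $t$ and $F_0(t)$ stay away from 0 and 1. We prove that the error of the nonparametric maximum likelihood estimator at $t$ is bounded in probability by an explicit quantity $\varepsilon_n(F_0,t)$, uniformly over all sample sizes and all distribution functions $F_0$ on $[0,1]$. A two-point lower bound of the same order holds at each $F_0$. No smoothness of $F_0$ is assumed and no logarithmic factor is lost. The result contains the conjectured rate $(n\log n)^{-1/3}$ and gives an integral test for the rate $n^{-1/2}$. When $F_0$ behaves like a power $\alpha$ at $t$, we also derive the limit law of Groeneboom's least squares estimators. They miss the optimal rate by a logarithmic factor if $\alpha=1$ and by a power of $n$ if $\alpha>1$.

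*AMS subject classifications:* 62G05, 62N01.

*Keywords:* interval censoring, nonparametric maximum likelihood, least squares, local minimax bounds, smooth functional theory.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a distribution function $F_0$ on $[0,1]$. In the current status model we only learn on which side of one observation time each $X_i$ lies. The nonparametric maximum likelihood estimator (MLE) is then also an isotonic least squares (LS) estimator [9].

In interval censoring, case 2, there are two observation times $U_i<V_i$, independent of $X_i$. We observe these times and the indicators $\Delta_{i0},\Delta_{i1},\Delta_{i2}$ of the events $X_i\le U_i$, $U_i<X_i\le V_i$ and $X_i>V_i$. The two principles now give different estimators. The MLE $\hat F_n$ maximizes
$$\sum_{i=1}^n\big\{\Delta_{i0}\log F(U_i)+\Delta_{i1}\log(F(V_i)-F(U_i))+\Delta_{i2}\log(1-F(V_i))\big\}$$
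over all distribution functions. Groeneboom [7] studies the minimizers $\tilde F_n$ of
$$\sum_{i=1}^n\big\{(F(U_i)-\Delta_{i0})^2+\lambda(F(V_i)-F(U_i)-\Delta_{i1})^2+(1-F(V_i)-\Delta_{i2})^2\big\},\qquad\lambda\in\{0,1\}.\tag{1.1}$$
Throughout we use the condition of [7] on the observation times, which puts us in the non-separated case.

**(C)** The pairs $(U_i,V_i)$ are i.i.d. with a density $h$ on $\{0\le u<v\le1\}$ that is Lipschitz and bounded away from zero.

In the simulations of [7], the MLE and the LS estimator with $\lambda=1$ perform about equally well. This raises two questions. How much does the likelihood gain over least squares? Could another method gain more? We show that at interior points the MLE attains the two-point lower bound, up to a constant, at *every* $F_0$. Atoms, gaps, zeros of the density and singular parts are allowed, and $F_0$ may change with $n$.

**Example 1.** Let $t$ and $F_0(t)$ lie in $(0,1)$, and let $|F_0(x)-F_0(t)|\sim a|x-t|^\alpha$ as $x\to t$, with $a,\alpha>0$. Theorems 1–3 below give the following rates.

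| | $\alpha<1$ | $\alpha=1$ | $1<\alpha<2$ | $\alpha=2$ | $\alpha>2$ |
|---|---|---|---|---|---|
| MLE and lower bound | $n^{-\frac\alpha{2\alpha+1}}$ | $(n\log n)^{-\frac13}$ | $n^{-\frac\alpha{\alpha+2}}$ | $(n/\log n)^{-\frac12}$ | $n^{-\frac12}$ |
| LS estimators | $n^{-\frac\alpha{2\alpha+1}}$ | $n^{-\frac13}$ | $n^{-\frac\alpha{2\alpha+1}}$ | $n^{-\frac25}$ | $n^{-\frac\alpha{2\alpha+1}}$ |

The classical pointwise theory concerns the column $\alpha=1$. The limit law of the MLE for separated observation times is derived in [6]. For the non-separated case, a limit law at rate $(n\log n)^{-1/3}$ is conjectured in [9], and [7] lists even the rate as open. Birgé [1] attains this rate with a histogram estimator, and Groeneboom and Ketelaars [8] give a local minimax lower bound. Geskus and Groeneboom [4] prove efficiency of the MLE for smooth functionals under regularity conditions on $F_0$.

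Donoho and Liu [3] and Polyanskiy and Wu [11] relate worst-case risks of linear functionals to two-point bounds, and [11] includes interval censoring. Their upper bounds use specially constructed estimators. Comparing an estimator with the two-point bound at each single function is the approach of Cai and Low [2].

Section 2 states the results. Section 3 gives estimates for the integral equation of [4] that hold for all $F_0$. The remaining proofs are in the Appendix.

## 2. The estimators and their rates

Let $\mathbb X=\{-\infty\}\cup[0,1]\cup\{\infty\}$, and let $\mu$ be Lebesgue measure on $[0,1]$ plus unit masses at $\pm\infty$. We identify an interval $I=(u,v]$ with the pair $u<v$ in $\mathbb X$ and write $G(I)=G(v)-G(u)$.

Let $h_1,h_2$ be the marginals of $h$. Extend $h$ symmetrically to $\mathbb X^2$, with $h(-\infty,x)=h_1(x)$, $h(x,\infty)=h_2(x)$ and $h(-\infty,\infty)=0$. Put $d\nu=h\,d\mu\,d\mu$ on $\{u<v\}$. The observed interval containing $X_i$ has law $dP_0=F_0(I)\,d\nu$. Let $\mathbb P_n$ be the empirical measure of these intervals and $\mathbb G=\mathbb P_n-P_0$. Since the three possible intervals partition the line,
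$$\int G(I)\,d\nu=G(\infty)-G(-\infty).\tag{2.1}$$

We use the standard characterization of the MLE [9]. It follows by differentiating the log likelihood in the direction of a point mass.

**Lemma 1.** *If $F$ is an MLE, then $S(x)=\mathbb P_n[1\{x\in I\}/F(I)]\le1$ for all $x\in[0,1]$, with equality $dF$-almost everywhere.*

Fix $t$ and put $\theta=F_0(t)$ and $g_0=F_0-\theta$. Writing $|\cdot|$ for the Lebesgue measure of a subset of $[0,1]$, define
$$L(y)=\int_0^1\min\Big\{1,\frac y{|g_0(x)|}\Big\}dx,\qquad R(y)=\int_y^2\frac{ds}{L(s)^2},$$
$$\ell(y)=\min\big\{|\{x>t:g_0(x)\le y\}|,\ |\{x<t:g_0(x)\ge-y\}|\big\}.$$
The function $L$ is nondecreasing, $L(y)/y$ is nonincreasing, and for $y\le1$
$$y\le L(y)\le1,\qquad y/L(y)^2\le4R(y).\tag{2.2}$$
The rate is
$$\varepsilon_n=\varepsilon_n(F_0,t)=\inf\big\{\varepsilon\in(0,1]:\ n\varepsilon\,\ell(\varepsilon)L(\varepsilon)\ge1\ \text{ and }\ n\varepsilon^2\ge R(\varepsilon)\big\},\tag{2.3}$$
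with $\inf\emptyset=1$. Both inequalities are preserved when $\varepsilon$ increases. The first says that a mass $\varepsilon$ moved across $t$ can be detected. The second says the same for a shift of size $\varepsilon$ that is spread over all larger scales.

From now on $0<\eta<1/2$ is fixed, and $c,C$ denote positive constants that depend only on $h$ and $\eta$.

**Theorem 1.** *Assume (C). For every $n$, every distribution function $F_0$ on $[0,1]$, every $t$ with $t,F_0(t)\in[\eta,1-\eta]$ and every version of the MLE,*
$$P\big\{|\hat F_n(t)-F_0(t)|>A\,\varepsilon_n(F_0,t)\big\}\le CA^{-c},\qquad A\ge1.$$

**Theorem 2.** *Under the same conditions there is a distribution function $F_1$, depending on $n$, $F_0$ and $t$, such that every estimator $\hat\theta_n$ satisfies*
$$\max_{j=0,1}P_{F_j}\big\{|\hat\theta_n-F_j(t)|\ge c\,\varepsilon_n(F_0,t)\big\}\ge1/4.$$

In Example 1 we have $\ell(y)\asymp y^{1/\alpha}$. Moreover, $L(y)$ has order $y$, $y\log(1/y)$ or $y^{1/\alpha}$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. This gives the first row of the table.

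**Corollary 1.** *Assume (C), and consider points with $t,F_0(t)\in(0,1)$.*

(i) *If $|F_0(x)-F_0(t)|=O(|x-t|^\alpha)$, the MLE converges at $t$ at least at the rate in Example 1. In particular, for every $F_0$ its error is $O_p((n\log n)^{-1/3})$ at Lebesgue-almost every such $t$.*

(ii) *We have $\varepsilon_n=O(n^{-1/2})$ if and only if*
$$\int_0^1\frac{dy}{L(y)^2}<\infty\qquad\text{and}\qquad\liminf_{y\downarrow0}\frac{\ell(y)L(y)}y>0.$$

*Proof.* An upper bound on $|g_0|$ gives lower bounds on $\ell$ and $L$, and a monotone function is differentiable almost everywhere. This proves (i). For (ii), insert a constant multiple of $n^{-1/2}$ in (2.3) and use monotonicity. ∎

For the LS estimators, put $\bar h=h_1+h_2$ and define $\sigma>0$ by
$$\{(1+\lambda)\bar h(t)\sigma\}^2=\int_t^1\operatorname{var}(\Delta_0-\lambda\Delta_1\mid t,v)\,h(t,v)\,dv+\int_0^t\operatorname{var}(\Delta_2-\lambda\Delta_1\mid u,t)\,h(u,t)\,du,$$
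where the variances are conditional on $(U,V)$.

**Theorem 3.** *Assume (C) and the conditions of Example 1, and let $\tilde F_n$ minimize (1.1). Then $n^{\alpha/(2\alpha+1)}\{\tilde F_n(t)-F_0(t)\}$ converges in distribution to the slope at zero of the greatest convex minorant of*
$$s\mapsto\sigma W(s)+a|s|^{\alpha+1}/(\alpha+1),$$
*where $W$ is standard two-sided Brownian motion. The limit is almost surely nonzero.*

**Remark 1.** This is the type of limit that Wright [14] found for isotonic regression. For $\alpha=\lambda=1$ it is Theorem 1 of [7], whose proof is left incomplete there. Our scale contains the factor $f_0(t)^{1/3}$ where [7] has $f_0(t)^{2/3}$.

## 3. Smooth functional theory

For a Lipschitz function $\psi$ put $b_\psi(I)=\psi(g_0)(I)/F_0(I)$, with $0/0=0$. Call $k(x)=\kappa(x,g_0(x))$ *admissible at scale* $y\in(0,1]$ if $\kappa\ge0$ is Lipschitz and
$$\max\big\{\kappa,\ |\partial_x\kappa|,\ (|p|\vee y)|\partial_p\kappa|\big\}(x,p)\le\frac y{L(y)(|p|\vee y)}.\tag{3.1}$$
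Then $\int k\,dx\le1$, and the right side of (3.1) is at most $1/L(|p|\vee y)$.

**Lemma 2.** *Under the conditions of Theorem 1, let $k$ be admissible at scale $y$. There is a Lipschitz function $\psi$, vanishing outside $(-\theta,1-\theta)$, such that*
$$|\psi'(p)|\le\frac C{L(|p|\vee y)^2},\qquad|\psi(Y)-\psi(-Y)|\le\frac{CY}{L(Y)^2}\quad(Y\ge y).\tag{3.2}$$
*For every bounded measurable $G$ with $G(\pm\infty)=0$,*
$$\Big|\int kG\,dx-\int b_\psi(I)G(I)\,d\nu\Big|\le C\int_{F_0(I)=0}\frac{|G(I)|}{L(|g_0(u)|\vee y)^2}\,d\nu.\tag{3.3}$$
*Moreover, $P_0b_\psi^2\le CR(y)$.*

*Proof.* We start from the matrix equation of [4]; see also (3.10) in [7]. Let $x_i=(i-\frac12)/N$ and $\mu_i=1/N$ for $1\le i\le N$. Add the nodes $x_0=-\infty$ and $x_{N+1}=\infty$, with $\mu_0=\mu_{N+1}=1$. Choose $-\theta=p_0<\dots<p_{N+1}=1-\theta$ so that, as $N\to\infty$, the mesh tends to zero and the step functions with values $p_1,\dots,p_N$ tend to $g_0$ almost everywhere. We take $N$ large.

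With $h_{ij}=h(x_i,x_j)$ and $\phi_0=\phi_{N+1}=0$, solve
$$\sum_{j\ne i}\mu_jh_{ij}\frac{\phi_i-\phi_j}{|p_i-p_j|}=\kappa(x_i,p_i),\qquad1\le i\le N.\tag{3.4}$$
The matrix is a strictly diagonally dominant $M$-matrix, so the solution exists and is nonnegative. Put
$$b_{ij}=\frac{\phi_i-\phi_j}{p_i-p_j},\qquad\Phi_i=\sum_{j\ne i}\mu_j|b_{ij}|,\qquad M=\max_{0\le i\le N}|b_{i,i+1}|\,L(|p_i|\vee y)^2.$$

Since $t,\theta\in[\eta,1-\eta]$, the marginal $h_1(x_i)$ is small only where $p_i-p_0\ge c$, and $h_2(x_i)$ is small only where $p_{N+1}-p_i\ge c$. Hence
$$h_{i0}|b_{i0}|+h_{i,N+1}|b_{i,N+1}|\asymp|b_{i0}|+|b_{i,N+1}|.$$
Let $E$ be $\{\phi>s\}$ with $s\ge0$, or $\{\phi\ge s\}$ with $s>0$. If we sum (3.4) over $E$ with weights $\mu_i$, the terms inside $E$ cancel. This gives
$$\sum_{j\in E,\,l\notin E}\mu_j\mu_l|b_{jl}|\le C.\tag{3.5}$$

*Step 1: a bound for $\Phi_i$.* Fix $1\le i\le N$. Put $Y=|p_i|\vee y$, $L=L(Y)$ and $w_j=\min(1,Y/|p_j|)$. Then $\sum\mu_jw_j\ge L/2$, also after deleting two interior nodes. Furthermore $|p_j-p_l|\le2Y/(w_jw_l)$. Let $s$ be a median of $\phi$ for the weights $\mu_jw_j$. Applying (3.5) to both level sets at $s$ gives
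$$\sum_j\mu_jw_j|\phi_j-s|\le CY/L.\tag{3.6}$$

Write $\Phi_i=\Phi^++\Phi^-$, according as $\phi_j>\phi_i$ or $\phi_j<\phi_i$. By (3.4), $\Phi^-\ge c\Phi_i$ and $\Phi^+\ge c\Phi_i-C/L$.

Call $j$ *near* if $|p_j-p_i|\le Y/2$. For near nodes, $|b_{ij}|\le CM/L^2$. For the other nodes, $|p_j-p_i|\ge cY/w_j$. By (3.6), these other nodes contribute at most $C/L$ to $\Phi^+$ if $\phi_i\ge s$, and at most $C/L$ to $\Phi^-$ if $\phi_i\le s$.

Let $\phi_j>\phi_i>\phi_l$. Then $|b_{jl}|$ is at least the average of $|b_{ij}|$ and $|b_{il}|$ with weights proportional to $|p_j-p_i|$ and $|p_l-p_i|$. If both nodes are near, bound this average below by the minimum. If only one is near, the other has weight at least $1/2$. In both cases
$$|b_{ij}b_{il}|\le CML^{-2}|b_{jl}|.$$
Now (3.5) gives $\Phi^+\Phi^-\le CM/L^2+C\Phi_i/L$. Therefore
$$\Phi_i\le C(1+\sqrt M)/L.\tag{3.7}$$

*Step 2: a bound for $M$.* Let $M>0$ be attained at $i$, and put $a=b_{i,i+1}$. If $i=0$ or $i=N$, then $|a|\le\Phi_1$ or $|a|\le\Phi_N$, and (3.7) gives $M\le C$.

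Otherwise put $\delta=p_{i+1}-p_i$ and subtract equations $i$ and $i+1$ in (3.4). Since $b_{i+1,j}-b_{ij}=\delta(a-b_{ij})/(p_{i+1}-p_j)$, we get
$$\Big|\delta\sum_{j\ne i,i+1}\mu_jh_{i+1,j}\frac{a-b_{ij}}{|p_{i+1}-p_j|}+\frac2Nh_{i,i+1}a\Big|\le\frac CN\Big(\Phi_i+\frac1L\Big)+\frac{C\delta}{YL}.\tag{3.8}$$
After a change of all signs in (3.8) we may assume $a>0$. We claim that
$$\frac{a-b_{ij}}{|p_{i+1}-p_j|}\ge\frac{caw_j-C|b_{ij}|}Y.\tag{3.9}$$

If $b_{ij}\le a/2$, this follows from $|p_{i+1}-p_j|\le3Y/w_j$. If $b_{ij}>a/2$, it suffices to show that $b_{ij}-a\le Cb_{ij}|p_{i+1}-p_j|/Y$. This is trivial for $|p_{i+1}-p_j|\ge Y/4$. For closer nodes, the maximality of $M$ gives $b_{l,l+1}\le a(1+C|p_l-p_i|/Y)$ for $l$ between $i$ and $j$. Averaging these slopes, of which the one with $l=i$ equals $a$, proves the claim.

Insert (3.9) in (3.8) and use $L\le1$. We obtain $aL\le C(\Phi_i+1/L)$. By (3.7), $M\le C(1+\sqrt M)$, so $M\le C$.

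*Step 3: passage to the limit.* Along a subsequence, the linear interpolants of the points $(p_i,\phi_i)$ converge uniformly to a function $\psi$ with the first property in (3.2). For $y\le Y\le\eta$, let $p_i,p_{i'}$ be the levels closest to $\pm Y$. Then
$$L(Y)|\phi_i-\phi_{i'}|\le C\sum_j\mu_jw_j\big(|\phi_i-\phi_j|+|\phi_{i'}-\phi_j|\big)\le CY(\Phi_i+\Phi_{i'})\le CY/L(Y).$$
This is the second property. For $Y>\eta$ it follows from the first.

Along a further subsequence the step functions $b_{ij}$ have a weak-star limit $b$. It equals $b_\psi$ where $F_0(I)>0$, and elsewhere it is bounded by $C/L(|g_0(u)|\vee y)^2$. Summing (3.4) against $\mu_iG(x_i)$ and passing to the limit gives $\int bG(I)\,d\nu=\int kG\,dx$, first for continuous $G$ and then by approximation in general. This proves (3.3).

Finally, $G=\psi(g_0)$ gives $P_0b_\psi^2=\int k\psi(g_0)\,dx\le\sup\psi\le CR(y)$, by (2.2). ∎

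## 4. Conclusion

Under (C), and at interior points, the MLE adapts without tuning to the local difficulty of each distribution function. The LS estimators keep the rates of the current status model in the power cases. At a point with a positive density the difference is only a factor $(\log n)^{1/3}$, which is consistent with the simulations in [7]. At a quadratic zero of the density the rates are $n^{-1/2}$ and $n^{-3/7}$.

We have not derived limit distributions for the MLE. We have also not treated boundary points or observation densities that violate (C).

## 5. Appendix

The proof of Theorem 1 descends through dyadic neighbourhoods of the level $\theta$. At each scale, a localized likelihood inequality bounds the local Hellinger distance in terms of smooth functionals. By Lemma 2, these functionals are linear statistics up to an error that is quadratic in the local Hellinger distances. All error terms form geometric series, which is why no logarithm appears. The scheme is modelled on the combination of Caccioppoli inequalities and compactness in elliptic regularity theory [5].

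### 5.1. Entropy bounds

Functions of one variable with supremum and variation at most 1 have bracketing entropy $\log N_{[\,]}(\tau)\le C/\tau$ in $L_2(Q)$, for every probability measure $Q$ [12, Theorem 2.7.5].

We use Lemma 3.4.2 of [12] in the following form. Let $e\le1$, and suppose that a class of functions satisfies $|f|\le CM$, $P_0f^2\le Ce^2\pi$ and $\log N_{[\,]}(\tau\sqrt\pi)\le C\tau^{-6/5}$ in $L_2(P_0)$. Then
$$E\sup_f|\mathbb Gf|\le C\big(e^{2/5}\sqrt{\pi/n}+Me^{-6/5}/n\big).\tag{5.1}$$

**Lemma 3.** *The functions $\sqrt{F(v)-F(u)}$, with $F:[0,1]\to[0,1]$ nondecreasing, have bracketing entropy at most $C\tau^{-6/5}$ in $L_2(du\,dv)$ on $\{u<v\}$.*

*Proof.* Let $c_j(x)$ be the midpoint of the dyadic interval of length $2^{-j}$ containing $x$. Put $f_j(x)=|F(x)-F(c_j(x))|^{1/2}$. By Cauchy–Schwarz, $f_j$ has variation at most $C2^{j/2}$. So these functions are covered by $e^{C/s}$ brackets of size $2^{j/2}s$.

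If $u,v$ lie in the two halves of one such interval, then $\sqrt{F(I)}=\{f_j(u)^2+f_j(v)^2\}^{1/2}$. On these pairs we thus get brackets of size $Cs$. Use this for $j<J=\lceil2\log_2(1/\tau)\rceil$, with $s=\tau/\sqrt J$. The remaining pairs have area at most $\tau^2$. The resulting entropy is at most $CJ^{3/2}/\tau$. ∎

### 5.2. The induction hypothesis

By linear interpolation between $0$, $1$, $t$ and the observation times, we may assume that $\hat F_n$ is continuous, with $\hat F_n(0)=0$ and $\hat F_n(1)=1$. For any such distribution function $F$, write
$$g=F-\theta,\qquad D=F-F_0,\qquad\mathcal E(I)=\frac{D(I)^2}{F(I)+F_0(I)}.$$

We may assume that $A$ exceeds a large constant and that $\varepsilon=2\varepsilon_n<1/A$. Then $\varepsilon$ satisfies both inequalities in (2.3). A *scale* is a number $y=2^{-j}\in[A\varepsilon,1]$. Put
$$e_y=(\varepsilon/y)^{3/5},\qquad\pi_y=yL(y)^2,\qquad m_y=\frac{(y/\varepsilon)^{1/4}}{nL(y)}.$$
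Note that $e_y\le A^{-3/5}$ is as small as we please. By (2.2), $nL(y)^2\ge y/(4\varepsilon^2)$, and so $m_Y\le2(Y/\varepsilon)^{1/4}\varepsilon(nY)^{-1/2}$. Summing over scales $Y\ge y$, we find
$$n\pi_y\ge\tfrac14e_y^{-10/3},\quad\sum m_Y\le Ce_y^{5/2}yL(y),\quad\sum e_Y^2Y\le C\varepsilon,\quad\sum e_Y^2L(Y)\le Ce_y^2L(y).\tag{5.2}$$

Let $B_y=\{x\in\mathbb X:|g_0(x)|\le y\}$. At each finite end of this interval, remove a piece with $\int(|g_0|+y)\,dx=m_y$; the result is $B_y^-$. Adding such pieces instead, as far as $[0,1]$ permits, gives $B_y^+$. These sets are not random. By (2.3), $y\ell(\varepsilon)>m_y$, so
$$t\in B_y^-.\tag{5.3}$$
For $Y\ge1$ we have $B_Y^\pm=\mathbb X$.

We say that $F$ satisfies $\mathrm H(y)$ if the following two conditions hold.

(a) $\displaystyle E_y:=\int_{u,v\in B_y}\mathcal E\,d\nu+\frac{L(y)}y\int_{B_y}(D^2\wedge y^2)\,d\mu\le e_y^2\pi_y$.

(b) $|g|\le2y$ on $B_y^-$, $\ g\ge y/2$ to the right of $B_y^+$, and $g\le-y/2$ to the left of $B_y^+$.

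Let $\mathcal F_y$ be the class of $F$ satisfying $\mathrm H(1)$ and $\mathrm H(Y)$ for all scales $Y>y$.

For a fixed scale $y$ we drop the index in $e_y$, $\pi_y$ and write $L=L(y)$. Put
$$d=|g|\vee y,\qquad d_0=|g_0|\vee y,\qquad B^\circ=B^-_{16y},\qquad B^*=B^+_{16y},\qquad Z=\mathbb X\setminus B^*.$$
Split $Z$ into shells $Z_Y$, where $Y$ is the first scale $\ge32y$ with $z\in B_Y^+$. For $F\in\mathcal F_y$ we have $|g|,|g_0|\ge Y/4$ on $Z_Y$, and both functions have the sign of $z-t$ there.

With $Y$ ranging over the dyadic numbers in $[2y,16]$, define
$$\beta=\max_Y\frac{\int_{B_Y^+}|D|\,d\mu}{e_YYL(Y)},\qquad T_y=\frac yL\Big|\int_0^1\frac{D(z)h(t,z)}{d_0(z)}\,dz\Big|.$$
The quantity $T_y$ is the "off-diagonal term" at scale $y$.

**Lemma 4.** *Let $F\in\mathcal F_y$ and let $Y\in[2y,16]$ be dyadic. Then $\int_{B_Y^+}(|g_0|+Y)\,d\mu\le CYL(Y)$, $\ \beta\le C$, and*
$$\int_{B_Y^+\setminus B_Y^-}(|g|+|g_0|+Y)\,d\mu\le Ce_Y^{5/2}YL(Y),\tag{5.4}$$
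$$\int_{B_Y^+}(|g|+|g_0|+Y)\min(1,D^2/Y^2)\,d\mu\le Ce_Y^2YL(Y),\tag{5.5}$$
$$\int_0^1\frac{D^2}{dd_0}\,dz\le Ce^2L,\qquad\int_{[0,1]\cap(B^\circ\cup Z)}\frac{dz}d\ge\frac L{2y}.\tag{5.6}$$
*For $x\in B^*\cap[0,1]$ and $|q|\le3y$,*
$$\Big|\int_Z\frac{D(z)h(x,z)}{|g(z)-q|}\,d\mu(z)\Big|\le C(\beta e+e^2)L+\frac LyT_y.\tag{5.7}$$

*Proof.* If $|g(x)|>4(|g_0(x)|\vee Y)$, take the scale $Y'$ with $2Y'<|g(x)|\le4Y'$. By (b), $x\in B_{Y'}\setminus B_{Y'}^-$. So the left side of (5.4) is at most $C\sum_{Y'\ge Y}m_{Y'}$, and (5.2) applies.

The first assertion follows from (5.4) and $\mu(B_Y)\le CL(Y)$. Inequality (5.5) follows from (5.4) and $\mathrm H(Y)$. Cauchy–Schwarz then gives $\beta\le C$.

We have $D^2/(dd_0)\le C\min(D^2/Y^2,|D|/Y)$ on $Z_Y$, and also on $B^*$ with $Y=16y$. So (5.5) and (5.2) give the first part of (5.6). By Cauchy–Schwarz, $\int|1/d-1/d_0|\,dz\le CeL/y$. Since $\int dz/d_0=L/y$, the second part follows with (5.4).

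For (5.7), use $|x-t|\le CL$ to get
$$\Big|\frac{h(x,z)}{|g(z)-q|}-\frac{h(t,z)}{d_0(z)}\Big|\le\frac{CL}{d_0(z)}+C\,\frac{y+|D(z)|}{d(z)d_0(z)},\qquad z\in Z\cap[0,1].$$
Integrate against $|D|$. The quadratic term is covered by (5.6), and the other terms contribute at most $C\beta e_YL$ on $Z_Y$. The part of the integral defining $T_y$ that comes from $B^*$ is at most $C\beta eL$. ∎

### 5.3. A local likelihood inequality

We first treat intervals with one end $x\in B^*$ and one end $z\in Z$.

**Lemma 5.** *Let $J\subset B^*$ be a nonrandom interval with $\int_J(|g_0|+y)\,d\mu\le m$, and let $e\le r\le1$. Consider the functions*
$$\xi=\frac{\Theta(x)}{q(x)-g(z)},\qquad x\in J,\ z\in Z,$$
*where $F\in\mathcal F_y$, $|q|\le3y$, and $\Theta,q$ have supremum and variation at most $Cy$. Fix one such pair $\Theta_0,q_0$ and put $\xi_0=\Theta_0(x)/\{q_0(x)-g_0(z)\}$. Restrict the class by*
$$\int_J\{(\Theta-\Theta_0)^2+(q-q_0)^2\}(|g_0|+y)\,d\mu\le Cr^2y^2m.$$
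*Then $E\sup|\mathbb G(\xi-\xi_0)|\le C(r^{2/5}\sqrt{mL/n}+r^{-6/5}/n)$.*

*Proof.* On these pairs, $F_0(I)\le(|g_0(x)|+y)|g_0(z)|/y$. Put $\xi'=\Theta(x)/\{q(x)-g_0(z)\}$. This is Lipschitz in $(\Theta(x),q(x))$ with constant $C/|g_0(z)|$, and $\int_Zd\mu/|g_0|\le CL/y$. Hence (5.1) applies to $\xi'-\xi_0$, with $(e,\pi,M)$ replaced by $(r,mL,1)$.

On the shell $Z_Y$, the function $(Y/y)(\xi-\xi')$ is a bounded Lipschitz function of $\Theta(x)/y$, $q(x)/y$ and $Y/g(z)$. These have bounded variation. Also $P_0(J\times Z_Y)\le CmLY^2/y^2$, which gives the entropy condition with $\pi=mL$. Finally,
$$|\xi-\xi'|\le C(y/Y)\min(1,|D(z)|/Y),$$
so by (5.5) its squared norm on the shell is at most $Ce_Y^2mL$. Apply (5.1) with $(r(y/Y)^{3/5},\,mL,\,y/Y)$. Both resulting series in $Y$ are geometric. ∎

**Lemma 6.** *Let $\chi$ be a nonrandom 1-Lipschitz function that vanishes outside $[-y,y]$. There is a random variable $N(y,\chi)\ge0$ with $EN(y,\chi)\le Ce^{31/15}\pi$ such that, whenever $F=\hat F_n\in\mathcal F_y$,*
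$$\int b_\chi D(I)\,d\nu-\mathbb Gb_\chi\le Ce^2\pi+CeL^2T_y+N(y,\chi),\tag{5.8}$$
$$E_y\le C(\beta^2+e^{1/2})e^2\pi+CeL^2T_y+CN(y,0).\tag{5.9}$$

*Proof.* Let $\Psi'$ equal 1 on $[-2y,2y]$, vanish outside $[-3y,3y]$ and be linear in between. Put
$$\Theta=\Psi(g)-\Psi(g_0),\qquad\Theta_\chi=\Theta+\chi(g_0).$$
Both functions vanish on $Z$. Since $\Psi-\chi$ is nondecreasing, Lemma 1 and (2.1) give
$$\mathbb P_n\frac{\Theta_\chi(I)}{F(I)}=\int S\,d\Theta_\chi\ge\int\Theta_\chi(I)\,d\nu.\tag{5.10}$$

*Step 1: a majorant.* We define $\xi\ge\Theta_\chi(I)/F(I)$ separately on three kinds of pairs. On pairs with both ends in $Z$ we put $\xi=0$.

*Core pairs* have both ends in $B^\circ$. Put $F^*(I)=\max\{F(I),F_0(I)/2\}$ and
$$\xi=\frac{\Theta_\chi(I)}{F^*(I)}+\omega\Big(1-\frac{F(I)}{F^*(I)}\Big).$$
Here $\omega=1$ if $\chi\ne0$, and $\omega=\min(|D(u)|,|D(v)|)/y$ if $\chi=0$. We need $\Theta_\chi(I)\le\omega F(I)$ when $F(I)<F_0(I)$. For $\omega=1$ this is clear. For $\chi=0$, translate $[g(u),g(v)]$ by $-D(u)$ or by $-D(v)$. Either translate lies in $[g_0(u),g_0(v)]$, and $|\Psi''|\le1/y$.

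*Edge pairs* are the other pairs with both ends in $B^*$. Here we put $\xi=1$.

*Far pairs* have ends $x\in B^*$ and $z\in Z$. Let $q$ be $g$ truncated to $[-3y,3y]$, and put
$$\xi=\frac{\Theta_\chi(x)}{q(x)-g(z)}.$$
This is a majorant because $\Theta_\chi\ge0$ where $g>3y$ and $\Theta_\chi\le0$ where $g<-3y$.

Let $N(y,\chi)=\sup_{F\in\mathcal F_y}|\mathbb G(\xi-b_\chi)|$. By (5.10),
$$\int\{\Theta_\chi(I)-F_0(I)\xi\}\,d\nu\le\mathbb Gb_\chi+N(y,\chi).\tag{5.11}$$

*Step 2: the random term.* By Lemma 4, the edge pairs have $P_0$-measure at most $Ce^{5/2}\pi$.

On far pairs apply Lemma 5 with $m=CyL$ and $r=e$. Take $\Theta_0=\chi(g_0)$ and let $q_0$ be the truncation of $g_0$, so that $\xi_0=b_\chi$. The restriction in that lemma holds by (5.5).

On core pairs we have $|g|\le32y$. The function $\xi$ is a bounded Lipschitz function of
$$g(u)/y,\qquad g(v)/y,\qquad\{F(I)/F_0(I)\}^{1/2},$$
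and it equals $b_\chi$ at $F=F_0$. So $\mathrm H(16y)$, or $\mathrm H(1)$ if $16y>1$, bounds the squared norm of $\xi-b_\chi$ by $Ce^2\pi$. Since $\mu(B^\circ)\le CL$, the entropy condition in (5.1) follows from Lemma 3 by rescaling. Pairs with an infinite end involve only monotone functions of one variable, and they are core pairs only if $L\ge c$.

By (5.1) and the first inequality in (5.2), $EN(y,\chi)\le Ce^{31/15}\pi$.

*Step 3: the terms with $\Theta$.* By (5.4), edge pairs contribute $O(e^{5/2}\pi)$ to the left side of (5.11), to $\int b_\chi D(I)\,d\nu$ and to $\int\mathcal E\,d\nu$. On core and far pairs the integrand in (5.11) is, respectively,
$$\Theta_\chi(I)\,\frac{\gamma D(I)}{F(I)+F_0(I)}-\omega F_0(I)\Big(1-\frac{F(I)}{F^*(I)}\Big),\qquad\Theta_\chi(x)\,\frac{q(x)-g_0(x)-D(z)}{|g(z)-q(x)|}.\tag{5.12}$$
Here $\gamma=\gamma(I)\in[1,3]$ is defined by $1-F_0(I)/F^*(I)=\gamma D(I)/\{F(I)+F_0(I)\}$.

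Write $\Theta=\zeta D$, with $\zeta=\int_0^1\Psi'(g_0+sD)\,ds$. Then $|\zeta(I)|\le\{F(I)+F_0(I)\}/(2y)$, and $\zeta\ge c$ on $B_y\cap B^\circ$. If $|D(u)|\le|D(v)|$, use
$$\Theta(I)=\zeta(v)D(I)+\zeta(I)D(u),$$
and otherwise use the symmetric identity. Since $F(I)+F_0(I)\le Cy$ on core pairs, the $\Theta$-part of the first term in (5.12) is at least
$$c\,\mathcal E(I)1\{u,v\in B_y\}+\frac cy\big\{D(u)^21_{B_y}(u)+D(v)^21_{B_y}(v)\big\}-\frac Cy|D(u)D(v)|.\tag{5.13}$$
Indeed, when an end in $B_y$ has the smaller value of $|D|$, its square is absorbed by the last term. For $\chi=0$, the term with $\omega$ in (5.12) is also at most $C|D(u)D(v)|/y$. The integral of this product is at most $C\beta^2e^2\pi$.

On far pairs, $\Theta(q-g_0)\ge(D^2\wedge y^2)1_{B_y}$ and $|g(z)-q|\le2d(z)$. The remaining term is bounded using $|\Theta|\le|D|$ and (5.7). By the second part of (5.6), the positive terms from core and far pairs together are at least $cE_y-Ce^{5/2}\pi$. So the total contribution of $\Theta$ is at least
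$$cE_y-C(\beta^2+e^{1/2})e^2\pi-CeL^2T_y.\tag{5.14}$$
For $\chi=0$ this proves (5.9).

*Step 4: the terms with $\chi$.* On core pairs, the $\chi$-part of (5.12) differs from $b_\chi D(I)$ by at most $C\mathcal E(I)$. The term with $\omega=1$ is also at most $C\mathcal E(I)$.

On far pairs,
$$b_\chi D(I)=\chi(g_0(x))\,\frac{D(x)-D(z)}{|g_0(z)-g_0(x)|}.$$
Its difference from the $\chi$-part of (5.12) is at most
$$Cy\,1_{B_y}(x)\Big\{\frac{|g(x)-q(x)|}{d_0(z)}+\frac{(q(x)-g_0(x))^2+D(z)^2}{d(z)d_0(z)}\Big\}.$$
By the induction hypothesis, (5.5) and (5.6), all these errors integrate to at most $Ce^2\pi$. Together with (5.11) and (5.14), this proves (5.8). ∎

### 5.4. Negligibility of the off-diagonal terms

**Lemma 7.** *Let $k$ be nonrandom and admissible at a scale $y$. There is a random variable $N_k\ge0$ with $EN_k\le C\varepsilon$ such that, whenever $\hat F_n\in\mathcal F_y$,*
$$\Big|\int kD\,dx\Big|\le N_k+C\sum_{Y\ge y}e_YT_Y.\tag{5.15}$$

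*Proof.* Take $\psi$ from Lemma 2. For a scale $Y\ge y$, let $\psi_Y$ be $\psi$ with its graph over $[-Y,Y]$ replaced by the chord. Put $\psi_{y/2}=\psi$ and note that $\psi_1=0$. By (3.2),
$$\psi=\sum_{Y\ge y}(\psi_{Y/2}-\psi_Y)=\sum_{Y\ge y}CL(Y)^{-2}\chi_Y,$$
where $\chi_Y$ is 1-Lipschitz and vanishes outside $[-Y,Y]$.

Apply (3.3) to $G=D$. If $F_0(I)=0$, then $|D(I)|=\mathcal E(I)$ and $g_0(u)=g_0(v)$. So by (a), the right side of (3.3) is at most $C\sum e_Y^2Y\le C\varepsilon$. Since $\mathcal F_y\subset\mathcal F_Y$, we can apply (5.8) to $\pm\chi_Y$ at each scale. This gives (5.15) with
$$N_k=|\mathbb Gb_\psi|+C\varepsilon+C\sum_{Y\ge y}L(Y)^{-2}\{N(Y,\chi_Y)+N(Y,-\chi_Y)\}.$$
Finally, $E|\mathbb Gb_\psi|\le C\{R(\varepsilon)/n\}^{1/2}\le C\varepsilon$, and the sum has expectation at most $C\varepsilon$ by (5.2). ∎

The kernel defining $T_y$ is a constant multiple of an admissible one. Step 2 below uses a fixed finite number of further kernels at each scale. We work on the event that, for all scales and all these kernels,
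$$N_k\le ye_y^{4/3},\qquad N(y,0)\le e_y^{61/30}\pi_y.\tag{5.16}$$
By Markov's inequality, its complement has probability at most $C\sum_ye_y^{1/30}\le CA^{-c}$.

Suppose $\hat F_n\in\mathcal F_y$, and put $T^*=\max_{Y\ge y}T_Y/(Ye_Y^{4/3})$. By (5.15), $T^*\le C+Ce_yT^*$. Hence, for each scale $Y\ge y$ and each of our kernels at that scale,
$$T_Y+\Big|\int kD\,dx\Big|\le CYe_Y^{4/3}.\tag{5.17}$$

### 5.5. Proof of Theorem 1

We show by downward induction that, outside an event of probability $CA^{-c}$, the MLE satisfies $\mathrm H(y)$ at every scale.

*Step 1: the first scale.* Let $\rho$ be the Hellinger distance between the observation laws under $\hat F_n$ and $F_0$. Theorem 1 of Wong and Shen [13] gives $P(\rho\ge\delta)\le Ce^{-cn\delta^2}$ whenever
$$\int_0^{\sqrt2\delta}\{\log N_{[\,]}(c\tau)\}^{1/2}d\tau\le c\sqrt n\,\delta^2,$$
where $N_{[\,]}$ refers to the square roots of the densities. By Lemma 3 this holds for $\delta\ge Cn^{-5/16}$.

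Now $E_1\le C\rho^2$, $e_1\ge n^{-3/10}$ and $n\ge\varepsilon^{-2}\ge A^2$. Condition (b) is trivial for $y=1$. So $\mathrm H(1)$ fails with probability at most $CA^{-c}$.

From now on let $y\le1/2$ and $F=\hat F_n\in\mathcal F_y$.

*Step 2: condition (a).* We show that for every fixed integer $K\ge1$,
$$\beta\le CK^{-1/2}+C_Ke^{1/3}.\tag{5.18}$$
By (5.4) it suffices to bound $\int_B|D|\,dx$, for $B=B_Y\cap[0,1]$ and scales $Y\ge2y$. If $|B|\le L(Y)/K$, the required bound follows from (5.5) and Cauchy–Schwarz.

Suppose $|B|>L(Y)/K$. Put $s=2^{-K}Y$. For $x\in B$, let $p(x)$ be a point of $s\mathbb Z$ closest to $g_0(x)$, and define
$$k_x(z)=\frac{(2-|g_0(z)|/Y)_+}{|g_0(z)-p(x)|+s},\qquad\Lambda(x)=\int_0^1k_x(z)\,dz\ge\frac{L(Y)}{3KY}.$$
There are at most $2^{K+1}+1$ such kernels. They are admissible at scale $Y$ after division by $C_KL(Y)/Y$. So (5.17) gives $|\int k_xD\,dz|\le C_KL(Y)e_Y^{4/3}$.

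For $r=2s,4s,\dots,Y$, partition $[-Y,Y]$ into intervals of length $r$. Let $Q_r(x)$ be the set of $z\in B$ for which $g_0(z)$ and $g_0(x)$ lie in the same interval. Then $\Lambda(x)\ge c\sum_r|Q_r(x)|/r$. By the inequality between arithmetic and harmonic means,
$$\int_B\frac{dx}{\Lambda(x)}\le\frac C{K^2}\sum_r\int_B\frac{r\,dx}{|Q_r(x)|}\le\frac{CY}K.\tag{5.19}$$

Let $I$ be the interval between $x$ and $z$. We have $k_x(z)F_0(I)\le2$ and $|D(I)|\le\{2\mathcal E(I)F_0(I)\}^{1/2}+\mathcal E(I)$. Furthermore,
$$|D(x)|\le\frac1{\Lambda(x)}\Big\{\Big|\int k_xD\,dz\Big|+\int k_x(z)|D(I)|\,dz\Big\}.$$
Integrate over $B$. Use Cauchy–Schwarz, (5.19) and the bound $Ce_Y^2\pi_Y$ for the integral of $\mathcal E$ over pairs in $B_{2Y}$. This yields
$$\int_B|D|\,dx\le\big(C_Ke_Y^{1/3}+CK^{-1/2}+C_Ke_Y\big)\,e_YYL(Y),$$
which proves (5.18).

Insert (5.16)–(5.18) in (5.9), whose constants do not depend on $K$. Choosing first $K$ and then $A$ large gives $E_y\le e^2\pi$.

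*Step 3: condition (b).* There are four inequalities, which form two mirror-image pairs. We prove the two upper bounds for $g$. Let $\bar x$ be the right end of $B_y$ and $q=y$, or let $\bar x$ be its left end and $q=-y$. If this end is infinite, there is nothing to prove. Otherwise $g_0\le q$ to the left of $\bar x$, and $g(0)<q$.

Put
$$M(x)=\int_x^{\bar x}(|g_0|+y)\,dz,\qquad M_j=2^jm_y,\qquad\bar M=eyL.$$
Define $x_j$ by $M(x_j)=M_j$, with $x_j=0$ if there is no solution. It suffices to show that $g(x_0)<q+y/2$. Suppose this fails.

The interval $J_0=\{x<\bar x:g(x)\ge q+y/8\}$ lies in $B_{2y}^+$, and $D\ge y/8$ on it. By (5.5), $M\le Ce^2yL\le\bar M/8$ on $J_0$. Put
$$c_j=q+\frac y2-\frac y4\Big(\frac{M_j}{\bar M}\Big)^{1/3}.$$
Let $j$ be the largest index with $M_j\le\bar M$ and $g(x_j)\ge c_j$. It exists, and $M_j\le\bar M/8$ because $x_j\in J_0$.

For $p\in(c_{j+1},c_j)$, let $x(p)$ be the first point where $g=p$. Put $J=[x(p),\bar x)$, so that $[x_j,\bar x)\subset J\subset[x_{j+1},\bar x)\cap J_0$. With $s=y/8$ and $w=1/(|g-p|\vee s)$, define
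$$\xi_p=w(v)1\{u\in J,\ v\ge\bar x\}-w(u)1\{u<x(p),\ v\in J\}.$$
By Lemma 1, $S(\bar x)\le S(x(p))$ for almost every $p$. Comparing $1/F(I)$ with $w$, we obtain
$$\mathbb P_n\xi_p\le\Xi(p):=\mathbb P_n\frac{1\{u<x(p)\le v<\bar x,\ F(I)<s\}}{F(I)}.\tag{5.20}$$

We first bound the mean of the left side. We have
$$P_0\xi_p=\int_J\int_{\mathbb X\setminus J}\{g_0(z)-g_0(x)\}\,w(z)h(x,z)\,d\mu(z)\,dx.$$
Write $g_0(z)-g_0(x)=\{p-g_0(x)\}+\{g(z)-p\}-D(z)$. Outside $J$,
$$\{g(z)-p\}w(z)\ge\operatorname{sgn}(z-x)-sw(z).$$
The sign term integrates to zero, by (2.1) applied to $1_J$. On $J$ we have $p-s-g_0\ge c(|g_0|+y)$ and $D>0$.

By (5.6) and $|J|\le Ce^2L$, we have $\int_{[0,1]\setminus J}w\,dz\ge cL/y$. By (5.7), (5.17) and $\beta\le C$, we have $|\int_0^1Dwh(x,\cdot)\,dz|\le CeL$. Since $|J|\le2M_j/y$, it follows that
$$yP_0\xi_p\ge cM_jL.\tag{5.21}$$

Next we average $\Xi(p)$ over $p\in(c_{j+1},c_j)$. Each contributing interval has $u\in J_0$ and $g(v)>c_{j+1}$. Its contribution is at most
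$$\min\{1/F(I),\ 1/(c_j-c_{j+1})\}.$$
If $M_i\le M(u)<2M_i$ with $i\ge j+2$, the maximality of $j$ gives $F(I)\ge c_{j+1}-c_i$. If $M(u)<4M_j$, we use the second term in the minimum. In both cases the contribution is at most $Cy^{-1}\{\bar M/M(u)\}^{1/3}$. So the average of $y\,\Xi(p)$ is at most $C\,\mathbb P_n\omega_j$, where
$$\omega_j=\{\bar M/M(u)\}^{1/3}\,1\{u\ge0,\ M(u)\le\bar M,\ x_{j+1}\le v<\bar x\}$$
is not random. Since $F_0(I)\le|g_0(u)|+y=-M'(u)$,
$$P_0\omega_j+P_0\omega_j^2\le C\bar MM_j/y=CeM_jL.$$

Combining this with (5.20) and (5.21), we see that a failure of (b) forces
$$\sup|\mathbb G(y\xi_p)|+|\mathbb G\omega_j|\ge cM_jL\qquad\text{for some }j\ge0.\tag{5.22}$$
The supremum is over all $F\in\mathcal F_y$ and $p$ that lead to this $j$.

On far pairs, apply Lemma 5 on the interval $[x_{j+1},\bar x)\cap B^*$, with $\Theta=-y1_J$, $q\equiv p$, $\Theta_0=q_0=0$ and $r=1$. The other pairs in the support lie in a nonrandom set of $P_0$-measure at most $CM_jL$. There $y\xi_p$ is a sum of two products of functions of one variable with bounded variation, and (5.1) applies.

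So the left side of (5.22) has expectation at most $C\sqrt{M_jL/n}$, because $nM_jL=2^j(y/\varepsilon)^{1/4}\ge1$. By Markov's inequality, (5.22) has probability at most $C(\varepsilon/y)^{1/8}$. The sum over all scales is at most $CA^{-1/8}$.

*Step 4.* The induction is complete. The smallest scale $y$ is less than $2A\varepsilon$. By (5.3) and (b),
$$|\hat F_n(t)-F_0(t)|\le2y\le8A\varepsilon_n$$
outside an event of probability $CA^{-c}$. ∎

### 5.6. Proof of Theorem 2

Put $\varepsilon=\varepsilon_n/2$, so that one of the inequalities in (2.3) fails. Let $\kappa>0$ be a small constant. It suffices to find $F_1$ with $|F_1(t)-\theta|=\kappa\varepsilon$ and
$$\rho^2=\int\big\{\sqrt{F_1(I)}-\sqrt{F_0(I)}\big\}^2d\nu\le\frac1{4n}.$$
The two laws of the sample are then at total variation distance at most $1/2$, and the theorem follows.

Suppose that $n\varepsilon\ell(\varepsilon)L(\varepsilon)<1$ and that the minimum defining $\ell$ is attained on the right. Replace $F_0$ by $\max(F_0,\theta+\kappa\varepsilon)$ on $[t,\infty)$. An interval is affected only if one end lies in a set of length $\ell(\varepsilon)$ on which $|g_0|\le\varepsilon$. If $z$ is its other end, the integrand is at most $2\kappa\varepsilon\min(1,\varepsilon/|g_0(z)|)$. So $\rho^2\le C\kappa\varepsilon\ell(\varepsilon)L(\varepsilon)\le C\kappa/n$.

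If the minimum is attained on the left, use $\min(F_0,\theta-\kappa\varepsilon)$ on $(-\infty,t+\delta)$. The extra piece adds at most $C\delta$ to $\rho^2$, and $\delta>0$ is arbitrary.

Now suppose that $n\varepsilon^2<R(\varepsilon)$. Let $\bar L(y)=\int\min(1,y/|g_0|)\,d\mu$. Then $\bar L\asymp L$, $\ \mu(B_y)\le\bar L(y)$ and $\bar L'(y)=\int_{|g_0|>y}d\mu/|g_0|$ almost everywhere. Put
$$f=\bar L^{-2}1_{[\eta\varepsilon/2,\,\eta]},\qquad\psi(p)=\int_{|p|}^\infty f(y)\,dy,\qquad F_1=F_0+\kappa\varepsilon\,\frac{\psi(g_0)}{\psi(0)}.$$
We have $\psi(0)\ge cR(\varepsilon)$ and $\psi(0)\ge c\varepsilon\sup f$. The latter shows that $F_1$ is a distribution function for small $\kappa$.

Let $r\le r'$ be the values of $|g_0|$ at the ends of $I$. Then
$$\frac{\psi(g_0)(I)^2}{F_0(I)}\le\frac{(\int_r^{r'}f)^2}{r'-r}.$$
For $r'\le2r$ this is at most $\int_r^{r'}f^2$. These pairs contribute at most $C\int f(y)^2\bar L(2y)^2dy\le C\psi(0)$ to the $\nu$-integral. For $r'>2r$, expand the square. These pairs contribute at most
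$$C\int f(y)\bar L(y)\int_y^\infty\frac{\bar L'(s)}{\bar L(s)^2}\,ds\,dy\le C\psi(0).$$
Hence $\rho^2\le C\kappa^2\varepsilon^2/\psi(0)\le C\kappa^2/n$. ∎

### 5.7. Proof of Theorem 3

Let $\mathbb Q_n$ be the empirical measure of the $(U_i,V_i,\Delta_{i0},\Delta_{i1})$. Following [7], put
$$W_n(x)=\mathbb Q_n\big[1\{u<x\}\psi_{1,\tilde F_n}+1\{v<x\}\psi_{2,\tilde F_n}\big],$$
where
$$\psi_{1,F}=\delta_0-F(u)-\lambda\{\delta_1-F(v)+F(u)\},\qquad\psi_{2,F}=\delta_0+\delta_1-F(v)+\lambda\{\delta_1-F(v)+F(u)\}.$$
Differentiating (1.1) in the direction of a point mass shows that $W_n$ attains its minimum over $[0,1]$ at every quantile of $\tilde F_n$.

Put $D=\tilde F_n-F_0$ and
$$dG=(1+\lambda)\bar h\,dx,\qquad\mathcal KD(x)=\frac\lambda{(1+\lambda)\bar h(x)}\int_0^1h(x,z)D(z)\,dz.$$
The operator $\mathcal K$ has norm at most $1/2$ for the supremum norm. Separating $W_n$ into its mean and its centred part $Z_n$ gives
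$$V_n(x):=\int_0^x\tilde F_n\,dG+W_n(x)=\int_0^x(F_0+\mathcal KD)\,dG+Z_n(x).$$
The entropy bound for monotone functions gives $\|Z_n\|_\infty=O_p(n^{-1/2})$.

We first bound the off-diagonal term $\mathcal KD$. The function $\int_0^x\tilde F_n\,dG+\min W_n$ is the greatest minorant of $V_n$ that is convex in $G$ with slopes in $[0,1]$. Taking this minorant is a contraction in the supremum norm, as in Marshall's lemma [10].

Let $F_1$ be the slope of the corresponding minorant of $V_n-Z_n$. It is the isotonic regression of $F_0+\mathcal KD$, truncated to $[0,1]$. Hence $\|F_1-F_0\|_\infty\le\|\mathcal KD\|_\infty$, with essential suprema. The contraction property and integration by parts give $\|\mathcal K(\tilde F_n-F_1)\|_\infty\le C\|Z_n\|_\infty$. Therefore
$$\|\mathcal KD\|_\infty\le\tfrac12\|\mathcal KD\|_\infty+C\|Z_n\|_\infty,\qquad\text{so}\qquad\|\mathcal KD\|_\infty=O_p(n^{-1/2}).\tag{5.23}$$
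The same bounds show that $\tilde F_n$ converges weakly to $F_0$ in probability.

Put $s_n=n^{-1/(2\alpha+1)}$ and $r_n=s_n^\alpha$, and fix $b\in\mathbb R$. The quantile $\tau_n$ of $\tilde F_n$ at level $\theta+br_n$ minimizes $V_n-(\theta+br_n)G$. Moreover, $\tilde F_n(t)\ge\theta+br_n$ if and only if $\tau_n\le t$.

The functions defining $Z_n(x)-Z_n(t)$ for $|x-t|\le\delta$ have an envelope of norm $O(\sqrt\delta)$. Their bracketing integral relative to this envelope is bounded, also when $\tilde F_n$ ranges over all distribution functions. Thus
$$E\sup_{|x-t|\le\delta}|Z_n(x)-Z_n(t)|\le C\sqrt{\delta/n}.$$
The drift $\int_t^xg_0\,dG$ is at least a positive multiple of $|x-t|^{\alpha+1}$. With (5.23), the usual peeling argument gives $\tau_n-t=O_p(s_n)$.

On the scale $s_n$, replacing $\tilde F_n$ by $F_0$ changes these functions by $o_p(\sqrt{s_n})$ in $L_2$. This follows from weak convergence and the continuity of $F_0$ at $t$. The bracketing central limit theorem [12, Theorem 2.11.23] and $n^{-1/2}=o(r_n)$ now give
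$$\frac{\big[V_n-(\theta+br_n)G\big]_t^{t+s_ns}}{(1+\lambda)\bar h(t)\,r_ns_n}\ \xrightarrow{\ \mathcal D\ }\ \sigma W(s)+\frac{a|s|^{\alpha+1}}{\alpha+1}-bs,$$
uniformly on compact sets.

The limit has a unique minimizer, which is almost surely nonzero by the law of the iterated logarithm. The argmin theorem and the relation between $\tau_n$ and $\tilde F_n(t)$ give the stated convergence. Taking $b=0$ shows that the limiting slope is almost surely nonzero. ∎

## References

1. Birgé, L. (1999). Interval censoring: a nonasymptotic point of view. *Math. Methods Statist.* **8**, 285–298.
2. Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions. *Statist. Sinica* **25**, 423–456.
3. Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19**, 633–667.
4. Geskus, R. B. and Groeneboom, P. (1999). Asymptotically optimal estimation of smooth functionals for interval censoring, case 2. *Ann. Statist.* **27**, 627–674.
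5. Giaquinta, M. (1983). *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems.* Princeton University Press.
6. Groeneboom, P. (1996). Lectures on inverse problems. In *Lecture Notes in Math.* **1648**. Springer.
7. Groeneboom, P. (2025). Nonparametric least squares estimators for interval censoring. arXiv:2511.01103.
8. Groeneboom, P. and Ketelaars, T. (2011). Estimators for the interval censoring problem. *Electron. J. Stat.* **5**, 1797–1845.
9. Groeneboom, P. and Wellner, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation.* Birkhäuser.
10. Marshall, A. W. (1970). Discussion of Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference*, 174–176. Cambridge University Press.
11. Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
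12. van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.
13. Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23**, 339–362.
14. Wright, F. T. (1981). The asymptotic behavior of monotone regression estimates. *Ann. Statist.* **9**, 443–448.
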